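# The Optimal Speed of Data Poisoning for Online Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A poisoning attacker who wants an online learner to end at a chosen model must pay in training examples. Wang, Jha and Chaudhuri showed that, against online gradient descent with logistic loss and an $L_2$-norm defense, $C\log(\lambda/\epsilon)$ appended examples bring the learner within $\epsilon$ of a target of norm $\lambda$. Their factor $C$ can be exponential in $\lambda$.

We determine the minimum number of appended examples in every dimension $d\ge2$. First, we show that the target can be hit exactly, and we give upper and lower bounds that match up to universal factors. We then give a formula for the minimum that is correct up to an additive constant, uniformly over the clean model, the target and the dimension. In particular, negating a model takes $\Theta(\lambda)$ examples, while every straight-line attack needs $\Omega(\lambda^2)$.

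## 1 Introduction

Classifiers that are updated on a stream of data are exposed to anyone who can write to the stream. A common precaution is to discard examples outside a fixed feasible set, such as a ball of radius $R$. The value of this defense depends on how many admissible examples an attacker needs in order to install a model of its choice.

Wang, Jha and Chaudhuri [1] studied this question for online gradient descent (OGD) with logistic loss and learning rate $\eta$. Let $a$ be the model learned from the clean stream, $b$ the target, and $\lambda=\|b\|$. Their main theorem says that an attack along the segment from $a$ to $b$ reaches accuracy $\epsilon$ with $C\log(\lambda/\epsilon)$ examples. Their proof gives
$$
C=\Big[-\log\Big(1-\frac{\eta\gamma_0}{1+e^{\lambda^2\gamma_0}}\Big)\Big]^{-1},\qquad \gamma_0=\min\Big(\frac{R}{\|a-b\|},\frac1\eta\Big).
$$
This leaves two gaps. The guarantee deteriorates quickly with the target: for $b=-a$, the target used in their experiments, $C$ grows like $\lambda e^{R\lambda/2}/(\eta R)$. There is also no matching lower bound, so the defender does not learn what the defense achieves.

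In this work, we close both gaps for attacks that append their examples to the stream. Our contributions are the following.

- We show that the number of examples needed to hit $b\neq a$ exactly is, up to universal factors,
$$1+\frac{\|b-a\|}{\eta R}+\frac{(\|b\|^2-\|a\|^2)_+}{\eta+\eta^2R^2}.$$
- Our main result determines this number up to an additive constant that depends only on $\eta R^2$. Attacks made of straight segments, zigzags and spirals attain it.
- We obtain exact attacks of polynomial size in the easy regimes that [1] identified for the labeling oracle, centroid and Slab defenses.
- We give lower bounds for attackers that may also insert examples inside the stream.

Two consequences concern the evaluation of defenses. Turning a model is much cheaper than lengthening it, so a straight-line attack can overstate the cost of poisoning by a factor of order $\lambda$. Also, in its easy regime, Slab offers no first-order advantage over the norm defense against distant targets.

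**Related Work.** The closest result is the theorem of [1] quoted above. It adapts the $O(\log(1/\epsilon))$ bound of Liu et al. [2] for iterative machine teaching with bounded inputs. They also observe that one example can suffice when $R$ is large enough. Later teaching methods synthesize labels [3] or inputs [4]. To our knowledge, matching bounds for the norm-constrained logistic learner were not known.

Lessard, Zhang and Zhu [5] formulate shortest teaching as time-optimal control and study the square loss. In the gradient flow limit, they show that optimal paths can be taken to be planar, and they find a regime in which the squared norm grows at a constant rate. They compute discrete solutions numerically and observe that curved paths can be much faster than straight ones. The idea of leaving the straight line is theirs. We treat the logistic loss in discrete time, at every learning rate, and prove optimality up to an additive constant.

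Bounding the growth of the squared norm per update goes back to the perceptron analysis of Novikoff [6]. Offline, Liu and Zhu [7] show that the teaching dimension of regularized logistic regression is governed by $\|b\|^2$ and $\max_t t/(1+e^t)$. The latter number is the limit of our $G/(2\eta)$ as $\eta R^2\to0$. Suya et al. [8] and Lu, Kamath and Yu [9] prove lower bounds for offline model-targeted poisoning. These offline results concern the minimizer of a training objective and do not bound the length of an OGD trajectory.

## 2 The Setting

We use the learner and the semi-online attacker of [1].

### 2.1 Learning Algorithm

Let $\sigma(t)=1/(1+e^{-t})$. The logistic loss depends on a labeled example only through the product of its label and its input. We therefore absorb the label and write an example as one vector $x\in\mathbb R^d$. The OGD update is
$$\theta\;\mapsto\;\theta+\eta\,\sigma(-\theta^\top x)\,x .$$
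We assume $d\ge2$ throughout, and write $t_+=\max(t,0)$.

### 2.2 Threat Model

**Attacker.** The learner starts at $\theta_0$ and reaches $a$ after a clean stream $S$. The attacker knows the learner and the stream, and appends examples to $S$ in order to reach a target $b$ of norm $\lambda$. All the semi-online attacks evaluated in [1] are of this form. Other insertion positions are considered in Section 4.

**Defense.** The learner ignores examples outside a feasible set $\mathcal F\subseteq\mathbb R^d$. With labels absorbed, this is the one-sided feasible set of [1].

## 3 Analysis

We measure a defense by the following quantity. All proofs are in Appendix A.

**Definition 3.1 (Poisoning cost).** $K^*_\epsilon(a,b)$ is the least number of examples from $\mathcal F$ that move OGD from $a$ to within distance $\epsilon$ of $b$. We write $K^*=K^*_0$.

For $0<p<1$, let
$$g(p)=2\eta\,p\ln\frac{1-p}{p}+\eta^2R^2p^2,\qquad G=\max_p g(p).$$
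An example of norm $R$ with $\sigma(-\theta^\top x)=p$ moves the model a distance $\eta Rp$ and changes its squared norm by $g(p)$. Since $g(p)\to-\infty$ as $p\to1$, the longest steps are paid for by a loss of norm. Our main subroutine spreads the change in squared norm evenly over steps of equal length.

> **Algorithm 1.** SpiralAttack$(a,b,n,p)$
>
> 1. Fix a plane through the origin that contains $a$ and $b$. Set $z_0=a$.
> 2. For $k=1,\dots,n$:
>    - Consider the points of the plane that have squared norm $\|a\|^2+\frac kn(\|b\|^2-\|a\|^2)$ and lie at distance $\eta Rp$ from $z_{k-1}$. Let $z_k$ be one closest to $b$.
>    - Append a feasible multiple of $z_k-z_{k-1}$ that moves the learner to $z_k$.

Lemma A.4 chooses $n$ and $p$ and shows that these points and examples exist in the cases where we use them.

### 3.1 Bounded $L_2$ Norm Defense

Here $\mathcal F=\{x:\|x\|\le R\}$. We begin with a bound that is tight in all parameters at once.

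**Theorem 3.2.** Let $\eta,R>0$, $a\ne b$ and $0\le\epsilon\le\|b-a\|/2$. Then
$$K^*_\epsilon(a,b)=\Theta\left(1+\frac{\|b-a\|}{\eta R}+\frac{\big((\lambda-\epsilon)_+^2-\|a\|^2\big)_+}{\eta+\eta^2R^2}\right),$$
where the implied constants are universal.

**Remark.** The cost stays bounded as $\epsilon\to0$, and it is at most quadratic in $\lambda$.

To state the sharp result, we define for $\ell\ge0$ and $D\in\mathbb R$
$$N(\ell,D)=\inf\big\{t>0:\ t\,\eta Rp\ge\ell\ \text{ and }\ t\,g(p)\ge D\ \text{ for some }p\in(0,1)\big\}.$$
This is the time needed, at a constant $p$, to travel a distance $\ell$ and gain $D$ in squared norm.

It remains to identify the distance that must be traveled. Let $\rho$ and $M$ be the smaller and the larger of $\|a\|$ and $\|b\|$. Let $\alpha\in[0,\pi]$ be the angle between $a$ and $b$, and put
$$D=\|b\|^2-\|a\|^2,\qquad \omega=\big(\alpha-\arccos(\rho/M)\big)_+ .$$
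If $\rho=0$, we set $\alpha=\omega=0$. Define
$$
L_0=\begin{cases}\|a-b\|,&\omega=0,\\ \sqrt{|D|}+\rho\,\omega,&\omega>0,\end{cases}
\qquad
L=L_0+\frac\omega2\min\Big\{(\|a\|-\lambda)_+,\ \frac\omega R\ln(1+R\lambda)\Big\}.
$$
The number $L_0$ is the length of a string pulled taut from $a$ to $b$ around the ball of radius $\rho$, and $\omega$ is the angle over which the string touches the ball. The second term in $L$ appears because a fast attacker keeps losing norm, and so has to travel slightly outside the ball.

**Theorem 3.3.** For all $\eta,R>0$ there is a constant $C$, depending only on $\eta R^2$, such that for all $d\ge2$ and all $a,b\in\mathbb R^d$,
$$\big|K^*(a,b)-N(L,D)\big|\le C .$$

**Remark.** Since $K^*_\epsilon(a,b)=\min_{\|b'-b\|\le\epsilon}K^*(a,b')$, the theorem also determines the cost at every tolerance, with the same error.

**Corollary 3.4.** Let $p_0\in(\frac12,1)$ be the unique root of $g$. The following hold with $O(1)$ depending only on $\eta R^2$.

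1. If $a=0$, then $K^*=\lambda^2/G+O(1)$.
2. If $a=-b$, then $K^*=\pi\lambda/(\eta Rp_0)+O(1)$. In contrast, an attack whose examples are all parallel to $b-a$ needs at least $(\lambda^2/4-\eta^2R^2)/G$ examples to come within $\lambda/2$ of $b$.
3. If $a=-2b$, then
$$K^*=\Big(\sqrt3+\frac{2\pi}3\Big)\frac{\lambda}{\eta R}+\frac{2\pi^2}{9}\,\frac{\ln(1+R\lambda)}{\eta R^2}+O(1).$$

The lower bound in Part 2 applies to the SimplisticAttack of [1], so a better analysis of that attack could not give our bounds. Part 3 shows that the logarithmic term in $L$ is necessary.

### 3.2 The Labeling Oracle Defense

When an oracle assigns the labels, $\mathcal F$ is a subset of the ball. The easy regime of [1] is the case in which $\mathcal F$ contains a segment from the origin in the direction of $b-a$. That condition already permits an exact attack of polynomial size.

**Lemma 3.5.** Let $a\neq b$ and $v=(b-a)/\|b-a\|$. If $tv\in\mathcal F$ for all $0<t\le r$, then
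$$K^*(a,b)\le\big\lceil 4\|b-a\|\max(\lambda,1/r)/\eta\big\rceil .$$

For $a=0$, $\lambda\ge1/r$ and $\eta R^2\le1$, Theorem 3.2 shows that this is optimal up to a universal factor.

### 3.3 Data-driven Defenses

Let $\mu_+\ne\mu_-$ be fixed class centroids, and let $\beta=\mu_+-\mu_-$. The centroid defense accepts an input $u$ with label $y$ if $\|u-\mu_y\|\le\tau$. The Slab defense accepts it if $|\beta^\top(u-\mu_y)|\le\tau$ [10]. As in [1], both also require $\|u\|\le R$. The easy regimes found in [1] are $\tau>\min_y\|\mu_y\|$ and $\tau>\min_y|\beta^\top\mu_y|$, respectively.

**Lemma 3.6.** Suppose the defense is in its easy regime.

1. For both defenses, Theorem 3.2 holds with constants that depend only on $R,\tau,\mu_+,\mu_-$.
2. For Slab, with $a$, $\eta$ and the defense fixed, $K^*(a,b)=\lambda^2/G+O(\lambda)$ as $\lambda\to\infty$.

The leading term in Part 2 does not involve $\tau$, and it is the same as for the norm defense alone.

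## 4 Poisoning at Arbitrary Positions

The threat model of [1] also allows insertions inside $S$. Our upper bounds apply to it unchanged. Our lower bounds apply when $S$ is empty, so no better guarantee in terms of $a,b,\eta,R$ can hold for all streams. For a given stream, we have the following.

**Lemma 4.1.** Under the $L_2$-norm defense, suppose that inserting $K$ examples anywhere in $S$ produces the final model $\theta$. Then $K\ge K^*(\theta_0,\theta)-|S|$. If $\eta R^2\le8$, then also $K\ge\|\theta-a\|/(\eta R)$.

Thus, when $\eta R^2\le8$ and $\|b\|\le\|a\|$, Theorem 3.2 holds for every clean stream even if the attacker may choose the positions.

## 5 Conclusion

We have determined, up to an additive constant, the number of appended examples needed to steer online logistic regression to a target under a norm defense. The cost is linear in the distance traveled and in the squared norm gained, and the function $g$ describes the trade-off between the two. We have not optimized the dependence of the additive constant on $\eta R^2$. An equally sharp formula for insertions into a given stream remains open, as does the fully-online threat model of [1].

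## References

[1] Y. Wang, S. Jha and K. Chaudhuri. An investigation of data poisoning defenses for online learning. arXiv:1905.12121, 2019.

[2] W. Liu, B. Dai, A. Humayun, C. Tay, C. Yu, L. B. Smith, J. M. Rehg and L. Song. Iterative machine teaching. ICML, 2017.

[3] W. Liu, Z. Liu, H. Wang, L. Paull, B. Schölkopf and A. Weller. Iterative teaching by label synthesis. NeurIPS, 2021.

[4] Z. Qiu et al. Iterative teaching by data hallucination. arXiv:2210.17467, 2022.

[5] L. Lessard, X. Zhang and X. Zhu. An optimal control approach to sequential machine teaching. AISTATS, 2019.

[6] A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

[7] J. Liu and X. Zhu. The teaching dimension of linear learners. JMLR 17, 2016.

[8] F. Suya, S. Mahloujifar, A. Suri, D. Evans and Y. Tian. Model-targeted poisoning attacks with provable convergence. ICML, 2021.

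[9] Y. Lu, G. Kamath and Y. Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. ICML, 2023.

[10] J. Steinhardt, P. W. Koh and P. Liang. Certified defenses for data poisoning attacks. NeurIPS, 2017.

## A Proofs to Theorems and Lemmas

The substitution $(\theta,x,\eta)\mapsto(R\theta,x/R,\eta R^2)$ preserves the update rule and all our statements. **We therefore take $R=1$.**

### A.1 Statements and Proofs of Two Basic Lemmas

**Lemma A.1.** Let $\mathcal F$ be the unit ball.

(a) If $x$ moves $\theta$ to $\theta'$ and $p=\sigma(-\theta^\top x)$, then $\|\theta'-\theta\|\le\eta p$ and $\|\theta'\|^2-\|\theta\|^2\le g(p)$. Both are equalities when $\|x\|=1$.

(b) If $\|\theta'-\theta\|=\eta p$ with $p\in(0,1)$ and $\|\theta'\|^2-\|\theta\|^2\le g(p)$, then some feasible multiple of $\theta'-\theta$ moves $\theta$ to $\theta'$.

*Proof.* For (a), use $\|\theta'\|^2-\|\theta\|^2=2\eta p\,\theta^\top x+\eta^2p^2\|x\|^2$ and $\theta^\top x=\ln\frac{1-p}p$.

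For (b), let $v$ be the unit vector along $\theta'-\theta$. The hypothesis says that $\theta^\top v\le\ln\frac{1-p}p$, so $\sigma(-\theta^\top v)\ge p$. By continuity, $t\,\sigma(-t\theta^\top v)=p$ for some $t\in(0,1]$. Take $x=tv$. ∎

The *path* of an attack is the polygon through its successive models.

**Lemma A.2.** The function $g$ increases strictly up to a point $p_*$ and decreases strictly after it. Moreover:

(a) If $t>N(\ell,D)$, then $p=\max(p_*,\ell/(\eta t))$ satisfies $p<1$ and $t\,g(p)\ge D$.

(b) An attack from $a$ to $b$ whose path has length $\Lambda$ uses at least $N(\Lambda,\|b\|^2-\|a\|^2)$ examples.

(c) $N(\ell,D)\le N(\ell+\ell',D)\le N(\ell,D)+2\ell'/\eta$ for $\ell'\ge0$.

(d) $\max(\ell/\eta,D/G)\le N(\ell,D)\le2\ell/\eta+D_+/G$. If $\ell\le\eta p_*D/G$, then $N(\ell,D)=D/G$.

(e) $N(\ell,D)\le(\ell/\eta)\big(1+e^{D/(2\ell)}\big)$ for $\ell>0$.

*Proof.* We have
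$$\frac{g'(p)}{2\eta}=\ln\frac{1-p}p-\frac1{1-p}+\eta p,\qquad \frac{g''(p)}{2\eta}=\eta-\frac1{p(1-p)^2}.$$
If $g'(p)\le0$, then
$$\eta p\le\frac1{1-p}+\ln\frac p{1-p}<\frac{1+p}{1-p}<\frac1{(1-p)^2},$$
so $g''(p)<0$. Since $g'$ tends to $+\infty$ at $0$ and to $-\infty$ at $1$, it has a single zero $p_*$, after which it is negative and decreasing. Hence
$$\hat g(q):=\max_{p\ge q}g(p)=g(\max(q,p_*))$$
is concave on $[0,1)$.

For $\eta t>\ell\ge 0$, put $F(t,\ell)=t\,\hat g(\ell/(\eta t))$. A number $t$ is admissible in the definition of $N$ exactly when $\eta t>\ell$ and $F(t,\ell)\ge D$. The function $F$ is concave and positively homogeneous, so it is superadditive.

Since $F(t,0)=tG>0$, superadditivity shows that $F$ increases in $t$. This gives (a). By Lemma A.1(a), a step of length $\ell_k$ raises the squared norm by at most $F(1,\ell_k)$, and summing over steps gives (b). The first inequality in (c) is immediate. The second follows from superadditivity, because $F(2\ell'/\eta,\ell')\ge(2\ell'/\eta)g(1/2)>0$ for $\ell'>0$.

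The lower bound in (d) follows from the definition of $N$. The upper bound follows from (c) and $N(0,D)=D_+/G$. For the equality, take $p=p_*$.

For (e), take $p=\sigma(-D/(2\ell))$ and $t=\ell/(\eta p)$. Then $g(p)\ge\eta pD/\ell$, so $t\,g(p)\ge D$. ∎

### A.2 Proof to Theorem 3.2

**The Lower Bound.** At least one example is needed. Each example moves the model by less than $\eta$, and a distance of at least $\|b-a\|/2$ must be covered. Each example raises the squared norm by at most $G$, and the final norm is at least $(\lambda-\epsilon)_+$. Finally, $\ln t\le t/2$ gives $G\le\eta+\eta^2$.

**The Upper Bound.** It suffices to treat $\epsilon=0$. For $\epsilon>0$ we aim at the nonnegative multiple of $b$ with norm $(\lambda-\epsilon)_+$, which is within $\frac32\|b-a\|$ of $a$.

Suppose first that $\|a\|\ge\lambda$. Move radially inward to norm $\lambda$, and then along a circular arc to $b$. Since
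$$\|a-b\|^2=(\|a\|-\lambda)^2+4\|a\|\lambda\sin^2(\alpha/2),$$
this curve has length at most $(1+\pi/2)\|a-b\|$. The norm never increases along it. Cut it into pieces of length at most $\eta/2$. As $g>0$ on $(0,\frac12]$, Lemma A.1(b) crosses each piece with one example. Thus
$$K^*(a,b)\le6\|a-b\|/\eta+1.\tag{1}$$

If $\|a\|<\lambda$, we first raise the norm to at least $\lambda$ with the following examples.

- If $\eta\ge1$, use a unit vector orthogonal to $\theta$. The squared norm grows by $\eta^2/4$.
- If $\eta<1$ and $\|\theta\|<1$, use the unit vector along $\theta$, or any unit vector if $\theta=0$. The norm grows by at least $\eta/(1+e)\ge\eta/4$.
- If $\eta<1$ and $\|\theta\|\ge1$, use $\theta/\|\theta\|^2$. The squared norm grows by at least $2\eta/(1+e)\ge\eta/2$.

This takes $n\le2+4\|b-a\|/\eta+8D/(\eta+\eta^2)$ examples and ends within $\|b-a\|+n\eta$ of $b$. By (1), $K^*\le7n+6\|b-a\|/\eta+1$. ∎

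### A.3 Proof to Theorem 3.3

In this section, implied constants depend only on $\eta$, and $r_0$ is a sufficiently large constant that depends only on $\eta$. Theorem 3.2 gives, for all $z,z'$,
$$K^*(z,z')=O\big(1+\|z-z'\|+(\|z'\|^2-\|z\|^2)_+\big).\tag{2}$$

Write $s=M-\rho$ and $T=\sqrt{|D|}$. The number $L_0$ is the length of a curve joining $a$ and $b$ that avoids the open ball of radius $\rho$. If $\omega=0$, the curve is a segment. If $\omega>0$, it consists of a tangent segment of length $T$ and an arc of angle $\omega$.

Along any curve that avoids the origin, the length element is at least $\sqrt{dr^2+r^2d\varphi^2}$, where $r$ is the norm and $\varphi$ is the angle to $b$. Also, $\|a-b\|\le T$ when $\omega=0$. Therefore
$$\sqrt{s^2+\rho^2\alpha^2}\le L_0\le T+\rho\omega.\tag{3}$$

We first analyze the two kinds of motion used by the attack.

**Lemma A.3.** If $(b-a)^\top b\le0$, then $K^*(a,b)\le\|b-a\|/\eta+O(1)$.

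*Proof.* Assume $a\neq b$, and let $v$ be the unit vector along $b-a$. At $\theta=b-tv$ with $t\geq0$, we have $\theta^\top v\le-t$. So the example $v$ advances the model by at least
$$\eta\sigma(t)\ge\max(\eta/2,\ \eta-\eta e^{-t}).$$
Repeat this example until it would overshoot $b$, and then finish with a shorter multiple of $v$. Successive values of $t$ differ by at least $\eta/2$, so the shortfalls $\eta e^{-t}$ sum to $O(1)$. ∎

**Lemma A.4.** If $\lambda\ge r_0$ and $s\le5\ln\lambda$, then $K^*(a,b)\le N(L_0+\alpha s/2,\,D)+O(1)$.

*Proof.* Put
$$\ell=L_0+\alpha s/2+1,\qquad n=\lfloor N(\ell,D)\rfloor+1,\qquad p=\max(p_*,\ell/(\eta n)).$$
We run SpiralAttack$(a,b,n,p)$. By (3) and the triangle inequality in $\mathbb R^2$,
$$\ell^2\ge(s+1)^2+(\rho+s/2)^2\alpha^2.\tag{4}$$

Let $r_k^2=\|a\|^2+kD/n$. For large $r_0$,
$$|r_{k+1}-r_k|\le\frac{|D|}{2\rho n}=\frac{s+s^2/(2\rho)}n\le\frac{s+1}n\le\frac\ell n\le\eta p\le r_k+r_{k+1}.$$
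So there is a triangle with sides $r_k$, $r_{k+1}$ and $\eta p$, and the point $z_{k+1}$ exists. Lemma A.2(a) gives $p<1$ and $D/n\le g(p)$. Hence every step is feasible, by Lemma A.1(b).

The angle $\psi_k$ between $z_k$ and $z_{k+1}$ satisfies
$$\eta^2p^2=(r_{k+1}-r_k)^2+4r_kr_{k+1}\sin^2(\psi_k/2).$$
It follows that $\psi_k=O(1/\lambda)$ and, by (4), that
$$\psi_k\ge\frac{(\rho+s/2)\,\alpha}{n\sqrt{r_kr_{k+1}}}.$$
The average of $r_kr_{k+1}$ over $0\le k<n$ is at most the average of $(r_k^2+r_{k+1}^2)/2$, which equals $(\rho+s/2)^2+s^2/4$. Convexity of $t^{-1/2}$ now gives
$$\sum_k\psi_k\ge\alpha\big(1-O(s^2/\lambda^2)\big)\ge\alpha-O(1/\lambda).$$

The angle $\alpha_k$ between $z_k$ and $b$ obeys $\alpha_{k+1}=|\alpha_k-\psi_k|$. It decreases by $\psi_k$ at each step until the first overshoot, and it is at most $\max_k\psi_k$ from then on. In either case $\alpha_n=O(1/\lambda)$. So $\|z_n\|=\lambda$ and $\|z_n-b\|=O(1)$. By (2), $O(1)$ further examples reach $b$. Lemma A.2(c) completes the proof. ∎

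We now prove the theorem in three cases.

**Case 1: $\lambda\le r_0$.** Here $L=\|a\|+O(1)$ and $D=-\|a\|^2+O(1)$. Lemma A.2(d) and (e) give $N(L,D)=\|a\|/\eta+O(1)$. On the other hand, by Lemma A.3 and (2),
$$\|a-b\|/\eta\le K^*(a,b)\le K^*(a,0)+K^*(0,b)\le\|a\|/\eta+O(1).$$

**Case 2: $\lambda>r_0$ and $\|a\|\le\lambda$.** Here $L=L_0\le(1+\pi)\lambda$. Let $c_1=5G/(\eta p_*)$. Since $D\ge s\lambda$, Lemma A.2(d) gives
$$N(\ell,D)=D/G\qquad\text{whenever }s\ge c_1\text{ and }\ell\le5\lambda.\tag{5}$$

*Upper bound.* If $s\le c_1+\eta$, apply Lemmas A.4 and A.2(c). Otherwise $N(L,D)=D/G$. Let $m_*=\ln\frac{1-p_*}{p_*}$. If $\|a\|<|m_*|+1$, first move to a model of norm $|m_*|+1$, which costs $O(1)$ by (2).

Whenever $\|\theta\|>|m_*|$, there is a unit vector $x$ with $\theta^\top x=m_*$, because $d\ge2$. It raises the squared norm by exactly $G$. Repeat such steps until the model $a'$ has norm in $[\lambda-c_1-\eta,\ \lambda-c_1]$. This takes at most $(\|a'\|^2-\|a\|^2)/G$ examples. Lemma A.4 and (5), applied to $(a',b)$, give
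$$K^*(a',b)\le(\lambda^2-\|a'\|^2)/G+O(1).$$
The total is at most $D/G+O(1)$.

*Lower bound.* If $s\ge c_1$, then $K^*\ge D/G=N(L,D)$. If $\omega=0$, then every path has length at least $L$, and Lemma A.2(b) and (c) apply.

Suppose that $s<c_1$ and $\omega>0$. By (2), $K^*=O(\lambda)$. Every model in an optimal attack has squared norm at least $\lambda^2-GK^*$. So the whole path has norm at least $\lambda-O(1)$, and its length is $\Lambda\ge\lambda\alpha-O(1)$.

Let $\gamma=\alpha-\omega$. Then $\tan\gamma=T/\rho=O(\lambda^{-1/2})$, and
$$L=\rho\alpha+\rho(\tan\gamma-\gamma)\le\lambda\alpha+O(1)\le\Lambda+O(1).$$
Lemma A.2(b) and (c) give $K^*\ge N(L,D)-O(1)$.

**Case 3: $\lambda>r_0$ and $\|a\|>\lambda$.** If $\omega=0$, then $L=\|a-b\|$ and $(b-a)^\top b\le0$. Lemmas A.2 and A.3 give
$$L/\eta\le N(L,D)\le K^*\le L/\eta+O(1).$$

From now on, assume $\omega>0$. Put
$$\gamma=\alpha-\omega=\arccos(\lambda/\|a\|),\qquad \kappa=\min\{s/\omega,\ \ln(1+\lambda)\}.$$
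Then $L=T+\lambda\omega+\omega^2\kappa/2$ and $\lambda e^{-\kappa}\ge\frac12$.

**Claim A.5.** If $s\ge1$, then $N(L,D)\le L/\eta+O(\lambda e^{-\kappa})$.

*Proof.* By Lemma A.2(e), it suffices to bound $Le^{-T^2/(2L)}$. If $T>\lambda$, then $L=O(T)$ and this quantity is $O(1)$.

If $T\le\lambda$, then $L=O(\lambda)$. We have $T^2=2s(\lambda+s/2)\ge2\lambda$ and $L\le T+\omega(\lambda+s/2)$. Hence
$$\frac{2L}{T^2}\le\frac2T+\frac\omega s\le\frac2T+\frac1\kappa,
\qquad\text{so}\qquad
\frac{T^2}{2L}\ge\kappa-\frac{2\kappa^2}T\ge\kappa-O(1).\qquad∎$$

*Upper bound.* Let $s_1=1+\omega\ln(1+\lambda)$, which is at most $5\ln\lambda$.

Suppose that $s\le s_1$. Then $0\le s-\omega\kappa\le1$, and $\gamma s\le sT/\lambda=O(1)$. So $L_0+\alpha s/2=L+O(1)$, and Lemma A.4 gives $K^*\le N(L,D)+O(1)$.

Suppose that $s>s_1$. Let $a'$ be the point of norm $\lambda+s_1$ on the tangent segment from $a$. The pair $(a',b)$ has the same $\omega$ and the same $\kappa=\ln(1+\lambda)$ as $(a,b)$. Its value of $L$ is therefore $L'=L-\|a-a'\|$. The preceding paragraph and Claim A.5 give $K^*(a',b)\le L'/\eta+O(1)$.

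The norm decreases along the tangent segment, so $(a'-a)^\top a'\le0$, and Lemma A.3 applies to $(a,a')$. Altogether,
$$K^*(a,b)\le L/\eta+O(1)\le N(L,D)+O(1).$$

*Lower bound.* Let $a=z_0,\dots,z_K=b$ be the models of an optimal attack, with examples $x_k$ and $p_k=\sigma(-z_k^\top x_k)$. We do not assume that its path is planar. Let $\Lambda$ be the length of the path, and put
$$E=K-\Lambda/\eta,\qquad \nu=\Big(\ln\frac\lambda{1+E}\Big)_+ .$$
The quantity $E$ is the time lost by moving below full speed. By Lemma A.1(a), $\sum_k(1-p_k)\le E$. The next two claims show that an attack which loses little time must take a longer path.

**Claim A.6.** The path avoids the origin. Every point $z$ on it, at angle $\varphi$ to $b$, satisfies $\|z\|\ge\lambda+\varphi\nu-O(1)$.

*Proof.* Let $z$ lie on the segment $[z_j,z_{j+1}]$, so that $\|z-z_j\|\le\eta$. Since $\nu\le\ln\lambda$, we may assume that $\|z_j\|<\lambda+\pi\ln\lambda$.

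Let $i\le j$ be the first index with $\|z_i\|<\lambda+\pi\ln\lambda$. Then $\|z_i\|\ge\lambda$, because either $i=0$ or $\|z_i\|\ge\lambda+\pi\ln\lambda-\eta$. By optimality and (2),
$$K-i=K^*(z_i,b)=O(\lambda).$$
Every model from $z_i$ onward has squared norm at least $\lambda^2-G(K-i)$. So the path from $z_i$ onward has norm at least $\lambda-O(1)$, and in particular $z\ne0$. With $n=K-j$, it follows that
$$n=O(\lambda),\qquad n\eta\ge\lambda\varphi-O(1).\tag{6}$$

Because $p\ln p+(1-p)\ln(1-p)$ is bounded, we have $-g(p)\ge2\eta\ln\frac1{1-p}-O(1)$. Lemma A.1(a) then yields
$$\|z_j\|^2-\lambda^2\ge2\eta\sum_{k=j}^{K-1}\ln\frac1{1-p_k}-O(\lambda).$$
The sum is nonnegative. By Jensen's inequality, it is also at least
$$n\ln\frac n{1+E}=n\ln\frac\lambda{1+E}+n\ln\frac n\lambda\ge n\ln\frac\lambda{1+E}-\lambda .$$
So the sum is at least $n\nu-\lambda$. Using (6) and $\nu\le\ln\lambda$, we get
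$$\|z_j\|^2\ge\lambda^2+2\lambda\varphi\nu-O(\lambda)\ge(\lambda+\varphi\nu)^2-O(\lambda).$$
Taking square roots proves the claim. ∎

**Claim A.7.** $\Lambda\ge L_0+\omega^2\nu/2-O(1)$.

*Proof.* Let $z$ be the first point of the path whose angle to $b$ is $\omega$. Its angle to $a$ is at least $\gamma$, and $\gamma<\pi/2$. Hence $\|a-z\|\ge\|a\|\sin\gamma=T$.

On the rest of the path, the angle to $b$ runs from $\omega$ to $0$. By Claim A.6, this part has length at least
$$\int_0^\omega\big(\lambda+\varphi\nu-O(1)\big)\,d\varphi=\lambda\omega+\omega^2\nu/2-O(1).\qquad∎$$

We may assume that $K\le N(L,D)$, since otherwise the lower bound already holds. Let $u=(L-\Lambda)_+$. We show that $u=O(1)$.

If $s<1$, then $L\le L_0+\pi/2$, and Claim A.7 suffices. If $s\ge1$, then Claim A.5 gives
$$1+E\le1+N(L,D)-L/\eta+u/\eta=O\big((1+u)\lambda e^{-\kappa}\big).$$
Thus $\nu\ge\kappa-\ln(1+u)-O(1)$. Substituting this into Claim A.7 gives
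$$u\le\frac{\pi^2}2\ln(1+u)+O(1),$$
so $u=O(1)$. By Lemma A.2(b) and (c),
$$K\ge N(\Lambda,D)\ge N(L,D)-O(1).$$
This completes the proof of Theorem 3.3. ∎

### A.4 Proof to Corollary 3.4

The function $g$ tends to $0$ at $0$ and to $-\infty$ at $1$, and $g(1/2)>0$. By Lemma A.2, it has a unique root $p_0$, with $p_0>1/2$, and $g\ge0$ exactly on $(0,p_0]$. The three formulas are trivial for bounded $\lambda$, so in proving them we take $\lambda$ large.

For Part 1, $L=\lambda$ and $D=\lambda^2$, and Lemma A.2(d) applies.

For Part 2, $L=\pi\lambda$ and $D=0$, so $N(L,D)=\pi\lambda/(\eta p_0)$. An attack parallel to $b-a$ stays on a line through the origin and has to cross the origin. One of its models therefore has norm at most $\eta$. The squared norm must then rise to at least $\lambda^2/4$, by at most $G$ per example.

For Part 3, $\omega=2\pi/3$, $T=\sqrt3\lambda$ and $\kappa=\ln(1+\lambda)$. Claim A.5 and Lemma A.2(d) give $N(L,D)=L/\eta+O(1)$. ∎

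### A.5 Proof to Lemma 3.5

Let $c=1/\max(\lambda,1/r)$, so that $cv$ is feasible. Every $\theta$ on the segment $[a,b]$ satisfies $c\,\theta^\top v\le c\,b^\top v\le1$. The example $cv$ therefore advances the model by at least $\eta c/(1+e)\ge\eta c/4$. When it would overshoot $b$, a shorter multiple of $v$ lands on $b$, by continuity. ∎

### A.6 Proof to Lemma 3.6

For the centroid defense, $\mathcal F$ contains the ball of radius $r=\min(1,\tau-\min_y\|\mu_y\|)$ about the origin. For Slab, let
$$e_1=\beta/\|\beta\|,\qquad w=\big(\tau-\min_y|\beta^\top\mu_y|\big)/\|\beta\|.$$
Then $\mathcal F$ contains every $x$ with $\|x\|\le1$ and $|e_1^\top x|\le w$. In particular, it contains the ball of radius $r=\min(1,w)$. Applying Theorem 3.2 to the balls of radii $r$ and $1$ proves Part 1.

For Part 2, the lower bound is $K^*\ge D/G$. For the upper bound, fix a unit vector $e_2\perp e_1$ and a large constant $c$. Move to $ce_1$ with $O(1)$ examples. From there we maintain the invariant
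$$\theta=\xi e_1+\zeta e_2,\qquad \xi>0,\quad|\zeta|\le\eta,\quad\|\theta\|\ge c .$$
It implies that $\xi\ge c-\eta>\max(|m_*|,\eta)$.

In the plane of $e_1$ and $e_2$, each of the two unit half-circles from $e_1$ to $-e_1$ contains a vector $x$ with $\theta^\top x=m_*$. Choose one with $\zeta\,e_2^\top x\le0$. It is feasible, because for large $c$
$$|e_1^\top x|\le\frac{|m_*|+\eta}{c-\eta}\le w.$$
The update preserves the invariant and raises the squared norm by $G$. After at most $\lambda^2/G+1$ such examples, the norm lies in $[\lambda,\lambda+\eta]$. By Part 1, $O(\lambda)$ further examples reach $b$. ∎

### A.7 Proof to Lemma 4.1

The accepted examples form a feasible sequence of length at most $K+|S|$ that leads from $\theta_0$ to $\theta$. This gives the first bound.

For the second, the update map of an accepted example $x$ has Jacobian $I-\eta\sigma'(z^\top x)xx^\top$ at the model $z$. Its eigenvalues lie in $[1-\eta/4,\,1]$, so the map is nonexpansive when $\eta\le8$.

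Now compare the clean run with the poisoned run. A clean example does not increase the distance between the two models, and an inserted example increases it by at most $\eta$. Hence $\|\theta-a\|\le K\eta$. ∎
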